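# Restarted Local Convex Majorants for Quasiconvex Variational-Like Inequalities on Compact Sets: Global Convergence with the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—The inequality $G^{\mathrm T}(x)[F(y)-F(x)]\ge0$, $y\in X$, is studied on a convex compact set $X\subset\mathbb R^n$, where $G\in C^s$ and $F\in C^2$ take values in $\mathbb R^m$ and $m,s\ge2$. A randomized restart rule is added to the method of local convex majorants. If $G^{\mathrm T}(x)F(\cdot)$ is quasiconvex, then the iterates approach the solution set almost surely from any initial point. No assumption on monotonicity or on the stationary points of the gap function is needed. After $k$ iterations, the gap is $O((k^{-1}\ln^2k)^{1/\kappa})$, where $\kappa=\max\{(m-1)/s,\ (m-2)(s+1)/(2s)\}$ does not depend on $n$. When only evaluations of $G$ and its derivatives are counted, no method has a better exponent for all $n$. Without quasiconvexity, stationary points need to be excluded only up to an explicit level.

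**Keywords:** variational-like inequality, gap function, local convex majorants, global convergence, information complexity

## INTRODUCTION

Equilibrium models in economics, transport, and game theory often lead to the problem of finding $x\in X$ such that

$$G^{\mathrm T}(x)[F(y)-F(x)]\ge0\quad\forall y\in X,\tag{1}$$

where $X\subset\mathbb R^n$ is convex and $G,F:X\to\mathbb R^m$. This is a variational-like inequality (see [1]). For $F(x)=x$, it is an ordinary variational inequality. Throughout this paper, $X$ is compact. The solutions to (1) are the zeros of the nonnegative gap function

$$\varphi(x)=\max_{y\in X}G^{\mathrm T}(x)[F(x)-F(y)].\tag{2}$$

Nurminskii and Shamrai [2] proposed to solve (1) by successively minimizing local convex majorants of $\varphi$. Their main result [2, Theorem 2] assumes that every stationary point of $\varphi$ in the set $\{\varphi\le\varphi(x^0)\}$ is a global minimizer. For a solvable problem, its proof shows that all limit points of the iterates are solutions. No rate is given, and the assumption can fail even for an affine problem on a segment (see Section 7).

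Later results leave this difficulty in place. The majorant step is of prox-linear type, and the general estimates for such steps concern approximate stationarity (see [3]). For nonmonotone variational inequalities, descent on a smooth gap function converges linearly under error bounds and a suitable initialization, and a continuation scheme is available for affine problems (see [4]). Global rates independent of $n$ are known under monotonicity or Minty-type conditions (see, e.g., [5, 6]).

Without such conditions, one has to compute a Brouwer fixed point. On a grid with $N$ points along each axis, this takes on the order of $N^{n-1}$ evaluations (see [7–9]), so the exponent grows with the number of variables. Low rank is known to help in bimatrix and separable games (see [10, 11]), but those results use the algebraic form of the payoffs. In (1), $G$ can be an arbitrary smooth function of all $n$ variables.

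We supplement the method of [2] with restarts. Theorem 2 shows that stationary points then need to be excluded only from the set $\{0<\varphi\le\min\{\varphi(x^0),\Delta\}\}$, where $\Delta$ measures the failure of quasiconvexity of $G^{\mathrm T}(x)F(\cdot)$. This set is empty under the existence condition of [1] for compact $X$, and in particular for every ordinary variational inequality. For $G\in C^s$, $F\in C^2$, and $m,s\ge2$, we also prove that, almost surely,

$$\varphi(x^k)\le\Delta+O\Big(\Big(\frac{\ln^2k}{k}\Big)^{1/\kappa}\Big),\qquad \kappa=\max\Big\{\frac{m-1}{s},\ \frac{(m-2)(s+1)}{2s}\Big\}.\tag{3}$$

By Theorem 3, the exponent cannot be improved once $n\ge(m-1)(2s+2)$, even for linear $F$. The first term in $\kappa$ is the exponent of a smooth fixed point problem in $\mathbb R^m$. The second comes from the curvature of the convex hull of $F(X)$. For $s=2$, the smoothness assumed in [2], the second term is the larger one when $m\ge5$. We know of no earlier rate for this class with an exponent independent of $n$.

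These results concern the number of evaluations of $G$. The auxiliary computations are assumed to be exact, and we make no claim about their practical cost.

Several tools are borrowed. Combining best responses by a partition of unity goes back to Browder [12]. Caps and polar volumes are standard in the approximation of convex bodies (see [13, 14]), and coverings for slowly varying norms are treated in [15, Section 1.4]. Locating a fixed point by subdivision from boundary data is the approach of [8]. The lower bound is a reduction from the discrete result of [9].

## 1. NOTATION AND DEFINITIONS

The integers $m\ge2$ and $s\ge1$ are fixed, and $\kappa$ is given by (3). We write $\|\cdot\|$ for the Euclidean norm and the induced norms of linear and multilinear maps, $B$ for the unit ball of $\mathbb R^m$, and $a_+=\max\{a,0\}$. The letters $C$ and $c$ denote positive constants that depend only on $m$ and $s$. The relation $a\asymp a'$ means that $ca\le a'\le Ca$.

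**Definition 1.** A semialgebraic set has *bounded complexity* if it is described by a first-order formula with at most $C$ variables and at most $C$ polynomial conditions of degree at most $C$. The coefficients are arbitrary.

Besides the basic properties of the Brouwer degree, we use the following facts.

**(F1)** John's theorem. For a convex body $K\subset\mathbb R^e$, there are a point $u$ and a centered ellipsoid $\mathcal E$ with $u+\mathcal E\subset K\subset u+e\mathcal E$. If $K=-K$, one can take $u=0$ and replace the factor $e$ by $\sqrt e$.

**(F2)** Suppose that a semialgebraic set projects onto a set of dimension $e$. If all the fibers have dimension at most (at least) $e'$, then the set has dimension at most (at least) $e+e'$ (see [16]).

**(F3)** Suppose that a subset of $\mathbb R^m$ has bounded complexity, has dimension at most $e$, and lies in a ball of radius $\rho$. For $0<h\le\rho$, it can be covered by $C(\rho/h)^e$ balls of radius $h$ (see [17, Chapter 5]; quantifiers are removed by the Tarski–Seidenberg theorem).

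**(F4)** Divide a cube in $\mathbb R^m$ into equal boxes of side $h$. In each box, take the tensor-product Lagrange interpolant of degree $s$ in each variable, with equally spaced nodes that include the endpoints. The resulting function is continuous. Its norm is at most $C_0=C_0(m,s)$ times the largest norm of a nodal value. If the interpolated function has derivatives of order $s$ bounded by $C$, then the error is at most $Ch^s$.

## 2. VARIATIONAL-LIKE INEQUALITIES AND THEIR DEFECT

**Definition 2.** The *defect* of problem (1) is

$$\Delta=\sup\Big\{\min_{y\in Y}G^{\mathrm T}(x)[F(x)-F(y)]:\ Y\subset X\text{ is finite},\ x\in\operatorname{conv}Y\Big\}.$$

Taking $Y=\{x\}$ shows that $\Delta\ge0$. The equality $\Delta=0$ is the diagonal quasiconvexity condition of [18]. It holds if $G^{\mathrm T}(x)F(\cdot)$ is quasiconvex for every $x\in X$, which is the existence condition of [1] quoted in [2, Section 2]. If $F$ is affine, then $\Delta=0$ for every $G$.

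Let $F$ be continuous and $G$ be of class $C^s$ near $X$. Suppose that a positive number

$$\Lambda\ge\operatorname{diam}F(X)\cdot\max_{0\le i\le s}\ \max_{x\in X}\ (\operatorname{diam}X)^i\|G^{(i)}(x)\|\tag{4}$$

is known. We disregard the trivial case of a constant $F$. Rescaling $x$, $F$, and $G$ divides $\varphi$ and $\Delta$ by $\Lambda$ and gives

$$\operatorname{diam}X\le1,\qquad\operatorname{diam}F(X)\le1,\qquad\|G^{(i)}(x)\|\le1\quad(x\in X,\ 0\le i\le s).$$

Such a problem is called *normalized*.

We regard $X$ and $F$ as known and count the evaluations of $G$. The operations that are not counted include the minimization of $p^{\mathrm T}F(y)$ over $X$, which is already needed to evaluate (2). They also include the convex-geometric and semialgebraic computations in $\mathbb R^m$ described below.

## 3. LOCAL NORMS AND THE REDUCTION TO $m$ VARIABLES

In Sections 3 and 4, the problem is normalized, $d=m-1$, and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(m,s)$ is sufficiently small.

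Let $K=\operatorname{conv}F(X)$. We first make $K$ round without changing the quantities $G^{\mathrm T}(x)[F(y)-F(x)]$. If $\dim K=m'<m$, rotate $\mathbb R^m$ so that the last $m-m'$ components of $F$ are constant. Replace these components by new variables ranging over $[0,m^{-1/2}]$, and replace the corresponding components of $G$ by zero. Now $K$ has an interior point, and the diameters of $X$ and $K$ are at most $\sqrt2$.

By (F1), $TB\subset K-u\subset mTB$ for some $u$ and an invertible matrix $T$ with $\|T\|\le1$. Replace $F$ by $T^{-1}(F-u)$ and $G$ by $T^{\mathrm T}G$. This preserves $\varphi$, $\Delta$, and the bounds on $G^{(i)}$, and gives

$$B\subset K\subset mB.$$

For $p,v\in\mathbb R^m$, define

$$\sigma(p)=\min_{u\in K}p^{\mathrm T}u,\qquad\ell(p,u)=p^{\mathrm T}u-\sigma(p),\qquad K_p=\{u\in K:\ell(p,u)\le\varepsilon\},$$

$$|v|_p=\varepsilon^{-1}\max_{u,u'\in K_p}v^{\mathrm T}(u-u').$$

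Thus, $\varepsilon|v|_p$ is the width of the cap $K_p$ in the direction $v$. Note that $\varphi(x)=\ell(G(x),F(x))$.

**Lemma 1.** *The function $|\cdot|_p$ is a norm, and*

$$\frac{c\|v\|}{\|p\|+\varepsilon}\le|v|_p\le\frac{2m\|v\|}{\varepsilon},\qquad|p|_p\le1.\tag{5}$$

*If $|q-p|_p\le1/2$, then $\frac12|v|_p\le|v|_q\le2|v|_p$ for all $v$, and $\ell(q,u_0)\le\varepsilon/2$ for every $u_0\in K$ with $\ell(p,u_0)=0$.*

**Proof.** Fix such a point $u_0$. Since $\ell(p,\cdot)\le2m\|p\|$ on $K$, the homothety with center $u_0$ and ratio $\varepsilon/(2m\|p\|+\varepsilon)$ maps $K$ into $K_p$. Hence, $K_p$ contains a ball of this radius, which proves the first inequality in (5). The other two follow from the definitions.

The homothety with center $u_0$ and ratio $1/2$ shows that

$$|v^{\mathrm T}(u-u')|\le2\varepsilon|v|_p\quad\text{if }u,u'\in K\text{ and }\ell(p,u),\ \ell(p,u')\le2\varepsilon.\tag{6}$$

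In the same way, $|v^{\mathrm T}(u-u_0)|\le\max\{\varepsilon,\ell(p,u)\}|v|_p$ for all $u\in K$. For $v=q-p$, this gives

$$|q^{\mathrm T}(u-u_0)-\ell(p,u)|\le\tfrac12\max\{\varepsilon,\ell(p,u)\}.\tag{7}$$

Therefore, $q^{\mathrm T}(u-u_0)\ge-\varepsilon/2$ on $K$; that is, $\ell(q,u_0)\le\varepsilon/2$.

If $u\in K_p$, then (7) gives $\ell(q,u)=q^{\mathrm T}(u-u_0)+\ell(q,u_0)\le2\varepsilon$. If $u\in K_q$, then $q^{\mathrm T}(u-u_0)\le\varepsilon$, and (7) gives $\ell(p,u)\le2\varepsilon$. Applying (6) at $q$ and at $p$ proves the comparison of the norms. ∎

We now cover a cube by cells adapted to these norms. Let $P=[-b,b]^m$, where $b=2+\sqrt m\,C_0$, and fix a small constant $\gamma\le1/(8\sqrt m)$. For a point $p_j$, use (F1) to choose a symmetric positive definite matrix $A_j$ with

$$A_jB\subset\{v:|v|_{p_j}\le\gamma\}\subset\sqrt m\,A_jB.$$

Define the *cell* $E_j$ and the *enlarged cell* $E_j^*$ by

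$$E_j=p_j+A_j[-1,1]^m,\qquad E_j^*=p_j+A_j[-2,2]^m.$$

We call $z=A_j^{-1}(p-p_j)$ the *coordinates of $E_j$*. Choose $p_1,p_2,\ldots\in2P$ successively, each outside the preceding cells. By (5), every cell contains a ball of radius $c\varepsilon$ about its center. The process therefore ends with a finite covering of $2P$.

Every $p\in E_j^*$ satisfies $|p-p_j|_{p_j}\le2\sqrt m\gamma\le1/4$. By Lemma 1,

$$|v|_p\asymp\|A_j^{-1}v\|,\qquad\operatorname{diam}E_j^*\le C\gamma(\|p\|+\varepsilon)\qquad(p\in E_j^*).\tag{8}$$

The constant in the diameter bound does not depend on $\gamma$. We take $\gamma$ so small that every $E_j^*$ meeting $P$ lies in $2P$.

If $E_i^*$ meets $E_j^*$, then (8) gives $\|A_i^{-1}A_j\|,\|A_j^{-1}A_i\|\le C$. In the coordinates of $E_j$, all such centers $p_i$ lie in a ball of radius $C$. They are at least $c$ apart, since the later of two centers is outside the cell of the earlier one. Consequently, *each enlarged cell meets at most $C$ others*.

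Let $y_j$ minimize $p_j^{\mathrm T}F(y)$ over $X$. In the coordinates of $E_j$, put $\chi_j(p)=\prod_{a=1}^m(4-z_a^2)_+^{s+1}$. On $2P$, we have $\sum_i\chi_i\ge1$, and we define

$$\omega_j=\frac{\chi_j}{\sum_i\chi_i},\qquad y(p)=\sum_j\omega_j(p)y_j\in X,\qquad g(p)=G(y(p)).$$

On an enlarged cell $E_j^*\subset2P$, the sum $y(p)-y_j=\sum_i\omega_i(p)(y_i-y_j)$ has at most $C$ nonzero terms. By the chain rule, the derivatives of $y$ and $g$ of orders $1,\dots,s$ in the coordinates of $E_j$ are bounded there by $C$. This bound does not involve $n$.

**Lemma 2.** *If $p\in P$ and $|g(p)-p|_p\le1/8$, then $\varphi(y(p))\le\Delta+\varepsilon/2$.*

**Proof.** Put $x=y(p)$ and $q=G(x)$. If $\omega_j(p)>0$, then

$$|q-p_j|_{p_j}\le2|q-p|_p+\tfrac14\le\tfrac12.$$

By Lemma 1, $q^{\mathrm T}F(y_j)\le\sigma(q)+\varepsilon/2$. The point $x$ is a convex combination of these $y_j$, so Definition 2 yields $q^{\mathrm T}F(x)\le\Delta+\sigma(q)+\varepsilon/2$. ∎

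Denote the eigenvalues of $A_j$ by $\tau_{j1}\le\dots\le\tau_{jm}$. The next estimate is the source of the exponent $\kappa$.

**Lemma 3.** *For every hyperplane $H$ through the origin,*

$$\sum_{j:\ E_j\cap H\cap P\ne\emptyset}(\tau_{j2}\cdots\tau_{jm})^{-1/s}\le C\varepsilon^{-\kappa}\ln(1/\varepsilon).$$

**Proof.** For each index in the sum, choose $q_j\in E_j\cap H\cap P$. Let $V_j$ be the $d$-dimensional volume of $W_j=A_jB\cap H$. The semiaxes of this section do not exceed $\tau_{j2},\dots,\tau_{jm}$, respectively. It therefore suffices to estimate $\sum V_j^{-1/s}$.

Divide the indices into $O(\ln(1/\varepsilon))$ groups

$$J_t=\{j:t\le\|q_j\|+\varepsilon<2t\},\qquad t=\varepsilon,2\varepsilon,4\varepsilon,\ldots,\quad t\le C.$$

Since $q_j+W_j\subset E_j^*$, each point belongs to at most $C$ of the sets $q_j+W_j$. For $j\in J_t$, they lie in $CtB$ by (8). Hence,

$$\sum_{j\in J_t}V_j\le Ct^d.\tag{9}$$

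We next estimate the reciprocal volumes. Let $K'$ and $K_j'$ be the orthogonal projections of $K$ and $K_{q_j}$ onto $H$. Projection does not change $\ell(q_j,u)$, nor $v^{\mathrm T}u$ for $v\in H$. By (F1),

$$u_j+\mathcal E_j\subset K_j'\subset u_j+d\,\mathcal E_j$$

for a centered ellipsoid $\mathcal E_j\subset H$. Its support function is comparable to $\varepsilon|v|_{q_j}$ on $H$. Its polar in $H$ thus lies between two constant multiples of $\varepsilon^{-1}W_j$, and

$$\operatorname{vol}_d\mathcal E_j\asymp\varepsilon^d/V_j.$$

We claim that each point $u$ belongs to at most $C$ of the sets $u_j+\frac12\mathcal E_j$. Suppose that $u$ belongs to those with indices $i$ and $j$. Then $u+\frac12\mathcal E_i\subset K'$. The affine function $\ell(q_j,\cdot)$ is nonnegative on this ellipsoid and is at most $\varepsilon$ at its center. It is therefore at most $2\varepsilon$ on the whole ellipsoid. By (6), $|v|_{q_i}\le C|v|_{q_j}$ for $v\in H$, and the reverse inequality follows by symmetry. In particular, $V_j\asymp V_i$ and, by (5), $|q_j|_{q_i}\le C|q_j|_{q_j}\le C$. Thus, all these sets $q_j+W_j$ lie in $CW_i$, have volume at least $cV_i$, and overlap at most $C$ times. This proves the claim.

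Suppose that $t\ge8\varepsilon$ and $j\in J_t$, so that $\|q_j\|>t/2$. Since $\sigma(q_j)\le-\|q_j\|$, every $u\in(1-2\varepsilon/t)K'$ satisfies

$$\ell(q_j,u)\ge2\varepsilon\|q_j\|/t>\varepsilon.$$

Hence, $K_j'$ lies in the shell $K'\setminus(1-2\varepsilon/t)K'$, whose volume is at most $C\varepsilon/t$. For $t<8\varepsilon$, the whole of $K'$ has volume at most $C\varepsilon/t$. In both cases, the claim gives

$$\sum_{j\in J_t}V_j^{-1}\le C\varepsilon^{1-d}/t.\tag{10}$$

Put $\alpha=(s-1)/(2s)$. By (9), (10), and Hölder's inequality,

$$\sum_{j\in J_t}V_j^{-1/s}=\sum_{j\in J_t}V_j^{\alpha}(V_j^{-1})^{1-\alpha}\le Ct^{d\alpha}(\varepsilon^{1-d}/t)^{1-\alpha}.$$

The right-hand side is a multiple of a power of $t$. It equals $C\varepsilon^{-d/s}$ at $t=\varepsilon$ and $C\varepsilon^{-(d-1)(s+1)/(2s)}$ at $t=1$. It is therefore at most $C\varepsilon^{-\kappa}$ for every group. ∎

## 4. THE SEARCH FOR A RESTART POINT

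By Lemma 2, it suffices to find an approximate fixed point of $g$. The required accuracy depends on the direction, so we interpolate different components of $g$ on different grids.

For $p\in P$, let $M(p)=\sum_j\omega_j(p)A_j^{-2}$, and denote its eigenvalues by $\mu_1(p)\ge\dots\ge\mu_m(p)$. By (5), (8), and the minimax characterization of eigenvalues,

$$v^{\mathrm T}M(p)v\asymp|v|_p^2,\qquad c\le\mu_a(p)\le C\varepsilon^{-2},\qquad\mu_a(p)\asymp\tau_{ja}^{-2}\ \text{ on }E_j^*\cap P.\tag{11}$$

Choose a small constant $\beta>0$, not exceeding the lower bound for $\mu_a$ in (11), and put $\lambda_l=\beta4^{sl}$ for integer $l$. Let $L$ be the least integer such that $\mu_1\le\lambda_L$ on $P$. Let $\theta_l$ be the continuous piecewise linear hat function that equals one at $\lambda_l$ and vanishes outside $(\lambda_{l-1},\lambda_{l+1})$. Then $\theta_0+\dots+\theta_L=1$ on the spectrum of $M(p)$.

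For each $E_j^*$ meeting $P$, divide $E_j^*$ into boxes of side $2^{-l}$ in the coordinates of $E_j$. We call these the *boxes of level $l$*. Let $g_{jl}$ be the corresponding interpolant (F4) of $g$. To *evaluate a box* means to compute $g$ at its nodes, which takes $(s+1)^m$ evaluations of $G$. On $P$, define

$$\tilde g(p)=\sum_j\sum_{l=0}^L\omega_j(p)\,\theta_l(M(p))\,g_{jl}(p),\tag{12}$$

where $\theta_l$ acts on a symmetric matrix through its eigenvalues. This mapping is continuous and semialgebraic. Only some of the nodal values in (12) will be computed.

Let $e_1,\dots,e_m$ be an orthonormal eigenbasis of $M(p)$. The number $e_a^{\mathrm T}\tilde g(p)$ is a convex combination of numbers $e_a^{\mathrm T}g_{jl}(p)$ for which $\mu_a(p)<\lambda_{l+1}$. By (F4),

$$|e_a^{\mathrm T}(\tilde g(p)-g(p))|\le C\sqrt\beta\,\mu_a(p)^{-1/2},$$

where $C$ does not depend on $\beta$. We fix $\beta$ so small that $|\tilde g(p)-g(p)|_p\le1/16$ on $P$. With this choice, $2^L\le C\varepsilon^{-1/s}$. The same convex combinations show that $\|\tilde g\|\le\sqrt m\,C_0$.

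Draw $\xi$ uniformly from the ball $\varepsilon B/(32m)$, and put

$$r(p)=p+\xi-\tilde g(p).$$

By (5), $|\xi|_p\le1/16$. Lemma 2 and the choice of $b$ now give

$$r(p)=0\ \Longrightarrow\ \varphi(y(p))\le\Delta+\varepsilon/2,\tag{13}$$

$$p^{\mathrm T}r(p)>0\quad\text{on }\partial P.\tag{14}$$

A *pyramid* is a set $D=\operatorname{conv}(\{0\}\cup Q)$ whose base $Q$ is a dyadic $d$-dimensional cube in a facet of $P$. It has $2d$ lateral faces, each in a hyperplane through the origin.

Let $\Pi_l(p)$ be the orthogonal projection onto the span of the eigenvectors of $M(p)$ with eigenvalues at most $\lambda_l$. For a lateral face $S$, put

$$S_l=\{p\in S:\Pi_l(p)r(p)=0\}.$$

Then $S=S_{-1}\supset S_0\supset\dots\supset S_L$, and $S_L$ is the zero set of $r$ on $S$.

To *scan* $S$, do the following for $l=0,\dots,L$. For every $j$, evaluate each box of level $l$ in $E_j^*$ that contains a point $p\in S_{l-1}$ with $\omega_j(p)\theta_l(M(p))\ne0$.

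This procedure is well defined. Indeed, $\Pi_l\theta_{l'}(M)=0$ for $l'>l$, so $\Pi_lr$ involves only levels up to $l$. By induction, after stage $l$ we know $\Pi_lr$ on $S_{l-1}$, and hence we know $S_l$.

**Lemma 4.** *For almost every $\xi$, every lateral face $S$ satisfies $S_L=\emptyset$ and is scanned with at most $C\varepsilon^{-\kappa}\ln(1/\varepsilon)$ evaluations of $G$.*

**Proof.** Fix $S$, $l$, and $e\in\{1,\dots,m\}$. Consider the semialgebraic set of pairs $(p,\xi)\in S\times\mathbb R^m$ such that

$$\operatorname{rank}\Pi_l(p)\ge e,\qquad\Pi_l(p)(p+\xi-\tilde g(p))=0.$$

Its fibers over $p$ have dimension at most $m-e$, so its dimension is at most $d+m-e$. By (F2), for all $\xi$ outside a semialgebraic set of dimension less than $m$,

$$\dim\{p\in S_l:\operatorname{rank}\Pi_l(p)\ge e\}\le d-e,\tag{15}$$

where dimension $-1$ means that the set is empty. There are countably many faces. Thus, for almost every $\xi$, (15) holds for all $S$, $l$, and $e$ simultaneously. Fix such a $\xi$. Taking $l=L$ and $e=m$ gives $S_L=\emptyset$.

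Fix a cell $E_j$ meeting $S$ and work in its coordinates. We count the boxes whose evaluation is caused by points of $E_j\cap S$. Let $l_a$ be the least integer such that $\mu_a\le\lambda_{l_a}$ on $E_j\cap P$. By (11),

$$0\le l_m\le\dots\le l_1\le L,\qquad2^{l_a}\asymp\tau_{ja}^{-1/s}.$$

Moreover, $\theta_l(M(p))$ can be nonzero on $E_j\cap P$ only if $|l-l_a|\le C$ for some $a$. Hence, at most $C$ terms of (12) are not identically zero on $E_j\cap P$.

Let $N(l)$ be the least number of balls of radius $2^{-l}$ that cover $S_l\cap E_j$. Since $S$ lies in a hyperplane, $N(l)\le C2^{dl}$.

Now let $2\le a\le m$. On $E_j\cap P$, the rank of $\Pi_{l_a}$ is at least $m-a+1$. By (15), $\dim(S_{l_a}\cap E_j)\le a-2$. The part of $S_{l_a}\cap E_j$ in any ball of radius $2^{-l_a}$ has bounded complexity. Indeed, its definition involves at most $C$ functions $\chi_i$ and at most $C$ interpolants. These interpolants have levels at most $l_a$, so each has at most $C$ polynomial pieces in the ball. The matrices $\theta_l(M)$ and $\Pi_{l_a}$ are described through an orthonormal eigenbasis by formulas of bounded length. Therefore, (F3) gives

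$$N(l)\le CN(l_a)\,2^{(a-2)(l-l_a)}\qquad(l\ge l_a).\tag{16}$$

Starting from $N(l_m)\le C2^{(m-1)l_m}$ and applying (16) at most $m-2$ times, we obtain

$$N(l_a)\le C2^{(a-1)l_a+l_{a+1}+\dots+l_m}\qquad(2\le a\le m).$$

For $a\ge3$ and $l_a\le l\le l_{a-1}$, one more application of (16) gives

$$N(l)\le C2^{(a-2)l+l_a+\dots+l_m}\le C2^{l_2+\dots+l_m}.$$

The last bound also holds for $l\le l_m$, since $N(l)\le C2^{dl}$. It holds for $l\ge l_2$ by (16) with $a=2$. Thus, $N(l)\le C(\tau_{j2}\cdots\tau_{jm})^{-1/s}$ at every level.

A ball of radius $2^{-(l-1)}$ meets at most $C$ boxes of level $l$ in the enlarged cells that meet $E_j$. Since at most $C$ levels contribute, the points of $E_j\cap S$ cause at most $C(\tau_{j2}\cdots\tau_{jm})^{-1/s}$ evaluations. The cells cover $S$, so Lemma 3 completes the proof. ∎

At any moment of the search, let $\hat r$ denote the mapping obtained from $r$ by replacing all nodal values not yet computed by zero. It is continuous, semialgebraic, and completely known.

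### Search Initialization

Draw $\xi$. Take as candidates the $2m$ pyramids over the facets of $P$.

### Search Iteration

**Step 1.** For each candidate $D$, scan its lateral faces and compute the Brouwer degree $\deg(\hat r,D)$ at zero.

**Step 2.** Select a candidate $D$ of nonzero degree. If its base has diameter greater than $\varepsilon^2$, divide the base into $2^d$ equal cubes, take the pyramids over them as the new candidates, and go to Step 1.

**Step 3.** Evaluate all boxes of levels $0,\dots,L$ that meet $D$. Find a zero $p\in D$ of $r$ and return $y(p)$.

If the requested accuracy exceeds $\varepsilon_0$, the search is run with $\varepsilon_0$.

**Theorem 1.** *Let $m\ge2$ and $s\ge1$, and let problem (1) be normalized, with $X$ convex and compact, $F$ continuous, and $G\in C^s$. For $0<\varepsilon\le1/2$, with probability one, the search returns a point $x\in X$ with $\varphi(x)\le\Delta+\varepsilon$ after at most*

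$$C\varepsilon^{-\kappa}\ln^2(1/\varepsilon)$$

*evaluations of $G$. The constant depends only on $m$ and $s$, and no derivatives are evaluated.*

**Proof.** Take $\xi$ as in Lemma 4. We first show that Step 1 computes the degree of $r$.

A point $p$ of a scanned face belongs to $S_{l-1}\setminus S_l$ for some $l$. All nodal values entering $\Pi_l(p)r(p)$ have been computed, so

$$\Pi_l(p)\hat r(p)=\Pi_l(p)r(p)\ne0.$$

On the base of $D$, (14) holds for both $r$ and $\hat r$, because its derivation uses only that the nodal values have norm at most one. The linear homotopy between $r$ and $\hat r$ therefore has no zeros on $\partial D$, and $\deg(\hat r,D)=\deg(r,D)$.

By (14), $\deg(r,P)=1$. By additivity of the degree, the selection at Step 2 is always possible, and the final pyramid contains a zero of $r$. At Step 3, $r$ becomes known on this pyramid. The returned point has the required accuracy by (13).

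The search scans $O(\ln(1/\varepsilon))$ faces. By Lemma 4, these scans stay within the stated bound.

It remains to count the evaluations at Step 3. Let $q$ be a point of the final base, and put $h=\varepsilon^{1/s}$. Define $t_0=0$ and $t_{i+1}=t_i+h\max\{t_i,\varepsilon\}$. At most $Ch^{-1}\ln(1/\varepsilon)$ of these numbers lie in $[0,1]$. Every point of $D$ has the form $tq'$ with $\|q'-q\|\le\varepsilon^2$ and $t\in[t_i,t_{i+1}]\cap[0,1]$ for some $i$. For $p'=t_iq$, (5) gives

$$|tq'-p'|_{p'}\le|(t-t_i)q|_{p'}+2m\varepsilon\le Ch.$$

Here we use $|p'|_{p'}\le1$ if $t_i\ge\varepsilon$, and $|v|_{p'}\le2m\|v\|/\varepsilon$ otherwise.

Thus, $D$ is covered by $Ch^{-1}\ln(1/\varepsilon)$ sets $\{p:|p-p'|_{p'}\le Ch\}$. If $p'\in E_j$, such a set has diameter at most $Ch$ in the coordinates of $E_j$. It lies in $E_j^*$ because $\varepsilon\le\varepsilon_0$. Since $2^{-L}\ge ch$, it meets at most $C$ boxes of each level. Step 3 therefore takes at most $C\varepsilon^{-1/s}\ln^2(1/\varepsilon)$ evaluations, and $1/s\le\kappa$. ∎

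## 5. THE METHOD OF LOCAL CONVEX MAJORANTS WITH RESTARTS

We return to the original variables. Assume that $G\in C^s$ with $s\ge2$ and that $F\in C^2$, both near $X$. Write $h(x,y)=G^{\mathrm T}(x)[F(x)-F(y)]$ and fix $\delta>0$. The majorant and the set of displacements introduced in [2] are

$$\psi(x,z)=\max_{y\in X}\{h(x,y)+\nabla_xh(x,y)z\}+R\|z\|^2,\qquad Z(x)=\{z:\|z\|\le\delta,\ x+z\in X\}.$$

Choose $R>0$ with $2R\ge\|\nabla^2_{xx}h\|$ on $X\times X$. Then $\psi$ is continuous and is convex in $z$, and

$$\psi(x,0)=\varphi(x),\qquad\varphi(x+z)\le\psi(x,z)\quad(z\in Z(x)).\tag{17}$$

By the lemma in [2, Section 3], the directional derivatives of $\varphi$ at $x$ and of $\psi(x,\cdot)$ at zero coincide in every direction $z\in Z(x)$. The point $x$ is *stationary* if all these derivatives are nonnegative.

### Algorithm Initialization

Choose any $x^0\in X$ and set $k=0$ and $i=1$. Start the search of Section 4 for the normalized problem with accuracy $2^{-i}$.

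### Algorithm Iteration

**Step 1.** Find a minimizer $z^k$ of $\psi(x^k,\cdot)$ over $Z(x^k)$, and put $x^{k+1}=x^k+z^k$.

**Step 2.** Advance the current search by one evaluation of $G$. If it has not finished, go to Step 4.

**Step 3.** Let $w$ be the point returned by the search, written in the original variables. If $\varphi(w)<\varphi(x^{k+1})$, replace $x^{k+1}$ by $w$. Increase $i$ by one and start a new search with accuracy $2^{-i}$.

**Step 4.** Increase $k$ by one and go to Step 1.

Each iteration uses a bounded number of evaluations of $G$ and $\nabla G$.

**Theorem 2.** *Let $X$ be convex and compact, let $G\in C^s$ and $F\in C^2$ with $m,s\ge2$, and let $\Lambda$ satisfy (4). For every $x^0\in X$, the following assertions hold with probability one.*

*(i) The values $\varphi(x^k)$ do not increase, and*

$$\varphi(x^k)\le\Delta+C\Lambda\Big(\frac{\ln^2k}{k}\Big)^{1/\kappa}\qquad(k\ge2),$$

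*where $C$ depends only on $m$ and $s$.*

*(ii) Every limit point $\bar x$ of $\{x^k\}$ is stationary and satisfies $\varphi(\bar x)\le\min\{\varphi(x^0),\Delta\}$.*

*(iii) If no stationary point $x$ satisfies*

$$0<\varphi(x)\le\min\{\varphi(x^0),\Delta\},$$

*then (1) is solvable, and the distance from $x^k$ to the solution set tends to zero. In particular, this holds whenever $G^{\mathrm T}(x)F(\cdot)$ is quasiconvex for all $x\in X$, and (i) then holds with $\Delta=0$.*

**Proof.** By (17),

$$\varphi(x^{k+1})\le\psi(x^k,z^k)\le\psi(x^k,0)=\varphi(x^k).\tag{18}$$

With probability one, the conclusion of Theorem 1 holds for all the searches. The first $i$ searches then end within $C_12^{i\kappa}i^2$ iterations, where $C_1=C_1(m,s)$. From that moment on, $\varphi(x^k)\le\Delta+\Lambda2^{-i}$. This inequality also holds for $i=0$, since $\varphi\le\Lambda$.

Given $k\ge2$, take the largest $i\ge0$ with $C_12^{i\kappa}i^2\le k$. Then $i+1\le C\ln k$ and $k<C_12^{(i+1)\kappa}(i+1)^2$. Hence, $2^{-i}\le C(k^{-1}\ln^2k)^{1/\kappa}$, which proves (i).

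Let $x^k\to\bar x$ along a subsequence. By (i),

$$\varphi(\bar x)=\lim_{k\to\infty}\varphi(x^k)\le\min\{\varphi(x^0),\Delta\}.$$

If $y\in X$ and $\|y-\bar x\|<\delta$, then $y-x^k\in Z(x^k)$ for large $k$ in the subsequence. By (18) and the choice of $z^k$, we have $\varphi(\bar x)\le\psi(x^k,y-x^k)$. Passing to the limit gives $\psi(\bar x,0)\le\psi(\bar x,y-\bar x)$. Thus, zero is a local minimizer of $\psi(\bar x,\cdot)$ on $Z(\bar x)$, and $\bar x$ is stationary. This proves (ii).

Under the assumption of (iii), every limit point is a zero of $\varphi$. The assertion follows from the compactness of $X$. ∎

## 6. OPTIMALITY OF THE EXPONENT

We now allow an arbitrary randomized method that knows $X$ and $F$. One query gives the value and all derivatives of $G$ at a chosen point.

**Theorem 3.** *Let $m\ge2$, $s\ge1$, and $n\ge(m-1)(2s+2)$, and let $\varepsilon>0$ be sufficiently small. Suppose that a method returns, with probability one, a point with $\varphi(x)\le\varepsilon$ for every normalized problem with linear $F$. Then its expected number of queries is at least $c\varepsilon^{-\kappa}$ on some such problem.*

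**Proof.** We use the following result of Chen and Teng [9, Theorem 2.2]. Let $e\ge2$ be fixed, and let $\Omega=\{1,\dots,N\}^e$ with $N$ sufficiently large. Consider functions $f$ on $\Omega$ whose values are zero or signed coordinate unit vectors, such that

$$a+f(a)\in\Omega,\qquad\|f(a)-f(a')\|_\infty\le1\quad\text{whenever }\|a-a'\|_\infty\le1.$$

Every such function has a zero. Any randomized method that finds a zero needs, in the worst case, an expected number of at least $c_eN^{e-1}$ evaluations of $f$, where $c_e>0$.

We first smooth $f$. Let $\pi:\mathbb Z^e\to\Omega$ be the coordinatewise projection. Take a smooth function $\rho\ge0$ supported in $[-3/4,3/4]^e$ whose integer translates sum to one. Put

$$\bar f(z)=\sum_{a\in\mathbb Z^e}\rho(z-a)f(\pi(a)).$$

The derivatives of $\bar f$ up to order $s$ are bounded independently of $N$ and $f$. Near any point, $\bar f$ is determined by at most $2^e$ values of $f$. Also, $\|\bar f\|\le1$, and

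$$\bar f_j(z)\ge0\ \text{ if }z_j\le1,\qquad\bar f_j(z)\le0\ \text{ if }z_j\ge N.\tag{19}$$

No two values of $f$ entering $\bar f(z)$ are opposite unit vectors. If none of these values is zero, then $\sum_j|\bar f_j(z)|=1$. Consequently, a point $z$ with $\|\bar f(z)\|^2<1/e$ reveals a zero of $f$ after at most $2^e$ further evaluations.

In both families below, $F$ is linear, $X$ and $F$ do not depend on $f$, and (4) holds with $\Lambda\le C$. Normalization therefore changes the accuracy only by a constant factor. The number of variables is brought up to $n$ by adding unused ones.

*The first family.* Let $e=m$, and take

$$X=[-1,2]^m,\qquad F(x)=x,\qquad G(x)=-N^{-s}\bar f(Nx).$$

By (19), the point $y=x+\bar f(Nx)$ belongs to $X$. Hence, $\varphi(x)\ge N^{-s}\|\bar f(Nx)\|^2$. Choose $N\asymp\varepsilon^{-1/s}$ with a sufficiently small constant factor. Then the output of the method reveals a zero of $f$. Each query is simulated by at most $2^m$ evaluations of $f$, so at least $c\varepsilon^{-(m-1)/s}$ queries are needed. This proves the theorem for $m=2$.

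*The second family.* Let $m\ge3$ and $e=m-1$. Take a large integer $k$, and put $N=k^{s+1}$. In $\mathbb R^2\times\mathbb C^s=\mathbb R^{2s+2}$, let $X_1$ be the convex hull of the curve

$$\Gamma(a)=\big(a,\ a^2/2,\ \exp(2\pi\mathrm ika),\ \dots,\ \exp(2\pi\mathrm ik^sa)\big),\qquad-1\le a\le2.$$

A point $(u,t,w_1,\dots,w_s)\in X_1$ is the mean of $\Gamma(a)$ under a probability distribution of $a$. This distribution has mean $u$ and variance $2V$, where $V=t-u^2/2\ge0$. Taylor's formula gives

$$|w_\nu-\exp(2\pi\mathrm ik^\nu u)|\le4\pi^2k^{2\nu}V\qquad(1\le\nu\le s).\tag{20}$$

When $V$ is small, the phases of the $w_\nu$ provide magnified copies of $u$. To read them, put $U_0=u$, and let $U_\nu$ be the value of $\arg w_\nu/(2\pi)$ nearest to $kU_{\nu-1}$. Take a smooth function $\eta:\mathbb R\to[0,1]$ that is supported in $[-1/4,1/4]$ and equals one on $[-1/8,1/8]$. Define

$$\zeta=\prod_{\nu=1}^s\eta(|w_\nu|-1)\,\eta(U_\nu-kU_{\nu-1}).$$

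Set $\zeta=0$ if some $w_\nu$ is zero or some nearest value is not unique. Then $\zeta$ vanishes near every such point. On the support of $\zeta$, each $U_\nu$ with $\nu\ge1$ is locally a smooth branch of $\arg w_\nu/(2\pi)$, with derivatives of orders $1,\dots,s$ bounded by $C$. Thus, $\zeta$ is smooth, and its derivatives of order $i\le s$ are bounded by $Ck^i$.

There is a constant $c_1>0$ such that, on $X_1$,

$$V\le c_1k^{-2s}\quad\Longrightarrow\quad\zeta=1\ \text{ and }\ |U_s-k^su|\le1/8.\tag{21}$$

Indeed, for small $c_1$, (20) gives $\big||w_\nu|-1\big|\le1/8$. It also shows that $\arg w_\nu/(2\pi)$ has a value $k^\nu u+\alpha_\nu$ with $|\alpha_\nu|\le k^{2\nu-2s}/16$. With $\alpha_0=0$, we have $|\alpha_\nu-k\alpha_{\nu-1}|\le1/8$. By induction, $U_\nu=k^\nu u+\alpha_\nu$, and (21) follows.

Let $X=X_1^e$. For $x\in X$, denote the quantities associated with the $j$th factor by $u_j$, $t_j$, $V_j$, $U_{sj}$, and $\zeta_j$, and write $u=(u_1,\dots,u_e)$. Define

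$$v(x)=\zeta_1\cdots\zeta_e\ \bar f(kU_{s1},\dots,kU_{se}),$$

$$F(x)=(u,\ t_1+\dots+t_e),\qquad G(x)=(-u-k^{-s}v(x),\ 1),$$

where $v=0$ if some $\zeta_j$ vanishes. The function $v$ is smooth, and its derivatives of order $i\le s$ are bounded by $Ck^i$. Hence, $G$ and its derivatives up to order $s$ are bounded by $C$ on $X$. A query is again simulated by at most $2^e$ evaluations of $f$.

Taking $y=(\Gamma(u_1),\dots,\Gamma(u_e))$ in (2) gives $\varphi(x)\ge\sum_jV_j$. Suppose that

$$\varphi(x)<\min\{c_1,1/(2e)\}\,k^{-2s}.\tag{22}$$

By (21), $v(x)=\bar f(z)$, where $z_j=kU_{sj}$ and $|z_j-Nu_j|\le k/8$. By (19), $v_j\ge0$ if $u_j<-1/2$, and $v_j\le0$ if $u_j>3/2$. Therefore, $u'=u+k^{-s}v(x)$ belongs to $[-1,2]^e$. Taking $y=(\Gamma(u'_1),\dots,\Gamma(u'_e))$ in (2), we obtain

$$\varphi(x)\ge\sum_jV_j+\tfrac12\|u'-u\|^2\ge\tfrac12k^{-2s}\|\bar f(z)\|^2.$$

Together with (22), this gives $\|\bar f(z)\|^2<1/e$, so $x$ reveals a zero of $f$.

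Choose $k\asymp\varepsilon^{-1/(2s)}$ with a constant factor so small that the output of the method satisfies (22). Then, for some $f$, the expected number of queries is at least

$$cN^{e-1}\ge c\,\varepsilon^{-(m-2)(s+1)/(2s)}.$$

The two families give the two terms of $\kappa$. ∎

Problems with linear $F$ have $\Delta=0$. Thus, for $n\ge(m-1)(2s+2)$, Theorems 1 and 3 determine the randomized evaluation complexity of normalized quasiconvex problems (1) up to the factor $\ln^2(1/\varepsilon)$. In particular, no method with a bounded number of queries per iteration satisfies Theorem 2(i) with an exponent larger than $1/\kappa$.

## 7. TWO EXAMPLES

### A Stationary Point That Is Not a Solution

Let $X=[-1,1]$, $F(x)=(x,0)$, and $G(x)=(2-x,0)$. The only solution is $x=-1$, and

$$\varphi(x)=(2-x)(1+x),\qquad\psi(x,z)=\varphi(x)+(1-2x)z+Rz^2.$$

For $x>1/2$, the majorant step is $z=\min\{\delta,\ 1-x,\ (2x-1)/(2R)\}$. From any $x^0>1/2$, the method without restarts therefore stops at $x=1$, where $\varphi=2$. Since $\Delta=0$, Theorem 2 shows that the restarted method converges to $-1$ almost surely from every initial point.

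### Equilibrium with Few Resources

Let $x\in X$ describe the activities of many agents. Let a linear mapping $F(x)$ give their total use of $m$ resources, and let $G(x)$ be the vector of resource prices. The prices may be arbitrary $C^2$ functions of the whole vector $x$. Inequality (1) says that $x$ is a cheapest feasible activity vector at the prices it generates.

Here $\Delta=0$, and Theorem 2 gives the following rates, up to logarithmic factors, for any number of variables.

| $m$ | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|
| $\varphi(x^k)$ | $k^{-2}$ | $k^{-1}$ | $k^{-2/3}$ | $k^{-4/(3m-6)}$ |

By Theorem 3, these exponents are optimal for $n\ge6(m-1)$.
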